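# A sharp noise threshold for the time-averaged validity of mean-field equations in finite quadratic integrate-and-fire populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact firing-rate equations are derived for infinitely many neurons, yet they are used to interpret long runs of finite networks. We determine how much noise justifies this for all bounded inputs. Consider $N$ quadratic integrate-and-fire neurons whose excitabilities sample a density bounded by a multiple of a Lorentzian. They receive independent white noises of strength $\sigma_N\to0$ and a common bounded input, which may depend on the whole past of the network. If $\log(1/\sigma_N)=o(N)$, their voltage distribution converges to the noiseless Ott–Antonsen prediction for the realized input, in expectation and in time average. This holds from every initial state and over every interval much longer than $\log(1/\sigma_N)$, with no upper limit on its length. The threshold is sharp: for Lorentzian heterogeneity and $\sigma_N\le e^{-cN}$, an arbitrarily weak periodic stimulus, tailored to the population, makes the prediction fail in the long run from every initial state. Both results follow from a criterion that also holds without noise: the prediction is valid exactly when the mean conditional Lyapunov exponent attains its mean-field value. We apply this to Lorentzian excitatory–inhibitory networks with alpha-function synapses and partial sinusoidal forcing. At any coupling, and for vanishing noise above the threshold, every large-$N$ limit of their long-time statistics is an invariant measure of the reduced equations.

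> Population models describe a large neural network with a few variables. The usual error estimates expire after a time logarithmic in the number of neurons, long before a chaotic rhythm has revealed its statistics. We show that, for heterogeneous quadratic neurons, only one mechanism can produce a persistent error: a finite fraction of the neurons must balance on their firing thresholds for a finite fraction of the time. A carefully designed stimulus can arrange this. Independent noise prevents it, unless the noise is exponentially small in the size of the network.

## I. Introduction

The Ott–Antonsen (OA) ansatz [1,2] reduces an infinite population of theta or quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity to two differential equations [3,4]. Contreras-Aso, Marín-Rodríguez and Mindlin [5] applied it to excitatory–inhibitory networks with second-order synapses. They found collective chaos under weak forcing, and a near equivalence between the forcing amplitude and the fraction of forced neurons, which they traced to a contraction produced by heterogeneity. Their analysis takes place in the thermodynamic limit. Their network simulations, with $2^{18}$ neurons per population, run beyond $t=1500$.

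The classical mean-field estimate does not cover such a comparison. Its error grows exponentially, so it is useful only for times of order $\log N$ [6,7]. Much longer times have been reached for models with noise of fixed strength and stable stationary states [8–10], and for models that synchronize completely [11]. For QIF networks, finite-size effects near a stationary state have been described as shot noise [12]. These results do not apply to a nearly deterministic network in a chaotic regime.

Compactness does not settle the question either. It shows that limits of stationary laws are invariant under the limiting dynamics [13], but here that dynamics is a transport equation with many persistent solutions outside the OA manifold. Any fraction of the excitable neurons may rest on their unstable equilibria, as in the partially locked states of the Kuramoto model [7,14]. A finite network has unlimited time to find such states, and its recurrent input is correlated with the neurons that generate it.

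We prove that threshold states of this kind are the only obstruction to validity in time average, and we find the noise level that removes them for every bounded causal input. We assume no weak coupling, and no stability or ergodicity of the collective dynamics.

Several ingredients come from elsewhere. The loss of memory at complex excitability is the mechanism of Refs. [1,2] and, for Schrödinger operators, of Breimesser and Pearson [15]. The averaging of transfer-matrix growth follows Johnson and Moser, Herman, and Avila and Bochi [16–18]. Ledrappier and Young showed that small noise can stabilize Lyapunov exponents [19], and our duality argument is modeled on the large sieve [20]. The new steps are a large-sieve inequality for Möbius flows and a lower bound on growth that survives arbitrary feedback.

Section II introduces the model. Section III proves the contraction criterion, and Section IV both sides of the noise threshold. Section V treats the network of Ref. [5], and Section VI discusses the scope of the results. Auxiliary estimates are proved in the appendices.

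## II. Preliminaries and model

### A. Microscopic model

We first consider a single population,

$$
dV_j=\big(V_j^2+\eta_j+I(t)\big)\,dt+\sigma\,dW_j,\qquad V_j=\tan(\theta_j/2),\qquad j=1,\dots,N. \tag{1}
$$

The $W_j$ are independent Brownian motions with respect to a filtration $(\mathcal F_t)$, and the initial state is $\mathcal F_0$-measurable. Fix $B>0$. An input is *admissible* if it is progressively measurable and $|I|\le B$. It may therefore contain any bounded causal feedback.

Spikes and resets are defined by writing $V_j=-\dot u_j/u_j$, where

$$
d\dot u_j=-u_j\big[(\eta_j+I)\,dt+\sigma\,dW_j\big],\qquad U_j=(u_j,\dot u_j)\ne0. \tag{2}
$$

A spike is a zero of $u_j$.

The excitabilities are deterministic, may depend on $N$, and have empirical distribution $g_N$. We assume the following throughout.

- **(H1)** $g$ is a probability density with $g(\eta)\le C_g/(1+\eta^2)$.
- **(H2)** For each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, $|g_N(E)-g(E)|\le\varepsilon$ whenever $E$ is a union of at most $\delta N$ intervals. Moreover, $\lim_{K\to\infty}\limsup_N\int_{|\eta|>K}|\eta|^{1/2}dg_N=0$.

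Lorentzian, Gaussian and uniform densities satisfy (H1). The quantiles of order $j/(N+1)$, used in Ref. [5], satisfy (H2): each interval has error $O(1/N)$, and each tail of $g_N$ is at most twice that of $g$. Independent samples satisfy (H2) almost surely, by the Vapnik–Chervonenkis inequality [21] and the law of large numbers.

### B. Macroscopic variables

Without noise, $\alpha=e^{i\theta}=(1+iV)/(1-iV)$ obeys

$$
\dot\alpha=-\tfrac i2(1-\alpha)^2+\tfrac i2(\eta+I)(1+\alpha)^2. \tag{3}
$$

Let $\Phi^\eta_{t_0,t}$ be the flow of this equation, computed with the realized input. For real $\eta$ it is a Möbius automorphism of the unit disc. We compare the moments

$$
Z_k^N(t)=\frac1N\sum_je^{ik\theta_j(t)},\qquad Z_k(t)=\int g(\eta)\,\Phi^\eta_{0,t}(0)^k\,d\eta .
$$

The second expression is the OA prediction. It describes an infinite noiseless population with initially uniform phases.

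For a Lorentzian with center $\eta_0$ and half-width $\Delta$, we have $Z_k=z^k$ with $z=\Phi_{0,t}^{\eta_0+i\Delta}(0)$. Writing $z=(1+im)/(1-im)$ and $m=v+i\pi r$ gives the firing-rate equations [4]

$$
\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2-\pi^2r^2+\eta_0+I(t). \tag{4}
$$

We measure the error by

$$
\mathcal E_N=\mathbb E\,\frac1T\int_0^T\sum_{k\ge1}2^{-k}\,|Z^N_k(t)-Z_k(t)|\,dt. \tag{5}
$$

If $\mathcal E_N\to0$, the population average of every continuous function of the phase converges in the same sense.

Our statements concern sequences with $0\le\sigma=\sigma_N\to0$ and $T=T_N\to\infty$. Unless specified, the initial state and the admissible input are chosen arbitrarily for each $N$. The limits are therefore uniform in these choices.

### C. Transfer matrices

Let $M_{t_0,t}(\eta)$ be the transfer matrix of (2) with $\sigma=0$. Let $M^P_{t_0,t}$ be the matrix obtained by adding $dP$ to $(\eta+I)dt$, where $P$ is continuous, $P(t_0)=0$ and $|P|\le D$. The noise corresponds to $P=\sigma(W_j-W_j(t_0))$. Each of these matrices has determinant one, and hence the same norm as its inverse. Put $\omega=(1+B+|\eta|)^{1/2}$.

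**Lemma 1.** *Let $K\ge1$. Below, $C$ depends only on $K$ and $B$.*

*(a) For complex $\eta$, $\log\|M^P_{t_0,t}\|\le2(\omega+D)(t-t_0+1)$. For real $\eta$, a neuron spikes at most $1+\omega+D$ times in $[t_0,t_0+1]$.*

*(b) For complex $\eta$ with $|\eta|\le K$, and $D\le1$, we have $\|M^P_{t_0,t}-M_{t_0,t}\|\le De^{C(t-t_0+1)}$.*

*(c) For each $L\ge1$ there is a set $\mathcal P_L$ of at most $e^{CL^2}$ real matrix polynomials, of degree at most $CL$, with the following property. For every input and every $t_0$, the matrix $M=M_{t_0,t_0+L}$ satisfies $\|M-\Pi\|\le1/(4\|M\|)$ on $[-K,K]$ for some $\Pi\in\mathcal P_L$.*

**Lemma 2.** *The following hold uniformly over inputs bounded by $B$ and times $0\le t_0\le t$.*

*(a) If $\operatorname{Im}\zeta>0$, there are $\rho<1$ and $C,c>0$ such that $|\Phi^\zeta_{t_0,t}(0)|\le\rho$, and $\Phi^\zeta_{t_0,t}$ maps the closed disc onto a subset of itself of diameter at most $Ce^{-c(t-t_0)}$.*

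*(b) $|Z_k(t)-\int g\,\Phi^\eta_{t_0,t}(0)^kd\eta|\le\epsilon_k(t-t_0)$, where $\epsilon_k$ is bounded and tends to zero at infinity.*

*(c) For $t_0\le\dots\le t_n$, the nonnegative function $\sum_i\log\|M_{t_{i-1},t_i}\|-\log\|M_{t_0,t_n}\|$ has $g$-average at most $Cn$. For Lorentzian $g$,*

$$
\int g\log\|M_{t_0,t}\|\,d\eta=-\int_{t_0}^tv\,dt'+O(1). \tag{6}
$$

The proofs are in Appendices A and B. We will repeatedly use two consequences of Lemma 1 and (H2) on a time *block* of fixed length $\ell$, as $N\to\infty$.

- **(F1)** Let $f(\eta)$ be a fixed continuous function of transfer matrices over subintervals of the block, with $|f|\le C\omega$. Then $\int f\,dg_N-\int f\,dg\to0$, uniformly in the input and the subintervals. Indeed, these functions are locally equicontinuous in $\eta$, and their tails are uniformly integrable.
- **(F2)** Switching off the noise at the start of the block changes $\theta_j$ and $\log|U_j|$ on the block by $o(1)$ in expectation, uniformly for $|\eta_j|\le K$. By Lemma 1(a) and (H2), the same holds after averaging over all neurons.

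## III. Global behavior of a finite population

### A. The contraction criterion

With the input and noise held fixed, $\partial\theta_j(T)/\partial\theta_j(0)=|U_j(0)|^2/|U_j(T)|^2$. The mean conditional Lyapunov exponent and its mean-field counterpart are thus

$$
\Lambda_N=-\frac2{NT}\sum_j\log\frac{|U_j(T)|}{|U_j(0)|},\qquad
\Lambda=-\frac2T\int g\log\|M_{0,T}\|\,d\eta .
$$

For Lorentzian heterogeneity, (4) and (6) give

$$
\Lambda=-\frac1T\int_0^T\frac{\Delta}{\pi r}\,dt+O(1/T).
$$

This is the exponent of a small mismatch between two subpopulations, the quantity behind the equivalence in Ref. [5]. Set $\mathcal D_N=\frac12\mathbb E(\Lambda_N-\Lambda)$.

**Theorem 1.** *Assume (H1), (H2), $0\le\sigma_N\to0$ and $T_N\to\infty$. For any initial states and admissible inputs, $\liminf\mathcal D_N\ge0$, and*

$$
\mathcal E_N\to0\quad\Longleftrightarrow\quad\mathcal D_N\to0 .
$$

A large population therefore cannot contract faster than its mean field, and it obeys the mean-field equations precisely when it contracts equally fast. The theorem allows $\sigma_N=0$ and imposes no relation between $T_N$ and $N$.

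### B. A large-sieve inequality

**Lemma 3.** *For each $k$ there is $C_k$ such that, for every $\ell$, all $N\ge N_0(k,\ell)$, every input bounded by $B$ and all points $a_j$ in the open disc,*

$$
\int_{t_0}^{t_0+\ell}\Big|\frac1N\sum_j\big[\Phi^{\eta_j}_{t_0,t}(a_j)^k-\Phi^{\eta_j}_{t_0,t}(0)^k\big]\Big|^2dt\le\frac{C_k}N\sum_j\log\frac1{1-|a_j|^2}.
$$

*Proof.* For holomorphic functions on the disc, use the Dirichlet form

$$
\langle f,h\rangle=\frac1\pi\int f'\,\overline{h'}\,d^2\alpha=\sum_{n\ge1}nf_n\overline{h_n},
$$

where $f_n$ and $h_n$ are Taylor coefficients. It is invariant under composition with disc automorphisms. Put $F^\eta_t=(\Phi^\eta_{t_0,t})^k$. For real $\eta$ and $t\ge t'$,

$$
\langle F_t^\eta,F_{t'}^\eta\rangle=\langle(\Phi^\eta_{t',t})^k,\alpha^k\rangle=k\,\big((\Phi^\eta_{t',t})^k\big)_k .
$$

The last expression is holomorphic in $\operatorname{Im}\eta>0$ and bounded there by $k$. Its average against $1/[\pi(1+\eta^2)]$ is therefore its value at $\eta=i$. That value is $O(e^{-c(t-t')})$, by Lemma 2(a) and Cauchy's estimate. Hence (H1) and Schur's test give

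$$
\int g(\eta)\,\Big\|\int_{t_0}^{t_0+\ell}\varphi(t)F_t^\eta\,dt\Big\|^2d\eta\le(C_k-1)\|\varphi\|_{L^2}^2
$$

for a constant $C_k$ independent of $\ell$. By (F1), the same inequality holds for $g_N$, with constant $C_k$, once $N$ is large.

Finally, $f(a)-f(0)=\langle f,h_a\rangle$, where $h_a(\alpha)=-\log(1-\bar a\alpha)$ has squared norm $-\log(1-|a|^2)$. Take $\varphi$ to be the complex conjugate of the average in the statement, and apply the Cauchy–Schwarz inequality. ∎

### C. Proof of Theorem 1

*Step 1: deficits.* Divide $[0,T]$ into blocks of length $\ell$ and a remainder. On a block $[t_0,t_1]$, put $e_j=U_j(t_0)/|U_j(t_0)|$ and

$$
x_j=\log\|M_{t_0,t_1}(\eta_j)\|-\log|M_{t_0,t_1}(\eta_j)e_j|\ \ge0 .
$$

This deficit is large when the neuron starts close to its most unstable phase, that is, to its threshold for the coming input. Let $\bar x$ be the population mean of the $x_j$. Let $X_\ell$ be the expectation of $\bar x/\ell$, averaged over blocks.

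By (F2), the second terms in $x_j$ add up to the actual growth of $U_j$, with mean error $o(T)$. By (F1) and Lemma 2(c), the population means of the first terms add up to $\int g\log\|M_{0,T}\|+O(T/\ell)+o(T)$. The remainder is negligible by Lemma 1(a). Thus, for fixed $\ell$,

$$
\mathcal D_N=X_\ell+O(1/\ell)+o(1). \tag{7}
$$

Since $X_\ell\ge0$ and $\ell$ is arbitrary, $\liminf\mathcal D_N\ge0$.

*Step 2: contraction implies validity.* For $t$ in the block, submultiplicativity gives

$$
-\log|M_{t_0,t}e_j|\le x_j+\big[\log\|M_{t_0,t}\|+\log\|M_{t,t_1}\|-\log\|M_{t_0,t_1}\|\big].
$$

The bracket is nonnegative. By Lemma 2(c) and (F1), its population mean is at most a constant $C$ independent of $\ell$, for large $N$. Fix $\beta>0$. Except for a fraction $(\bar x+C)/(\beta\ell)$ of the neurons,

$$
|(\Phi^{\eta_j}_{t_0,t})'(\alpha_j)|=|M_{t_0,t}e_j|^{-2}\le e^{2\beta\ell},\qquad \alpha_j=e^{i\theta_j(t_0)}.
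$$

Put $a_j=(1-e^{-3\beta\ell})\alpha_j$. A disc automorphism $\Phi$ with zero $b$ satisfies

$$
|\Phi(\alpha_j)-\Phi(a_j)|=|\alpha_j-a_j|\,|\Phi'(\alpha_j)|\,\frac{|1-\bar b\alpha_j|}{|1-\bar ba_j|}\le2|\alpha_j-a_j|\,|\Phi'(\alpha_j)|.
$$

For the nonexceptional neurons this is at most $2e^{-\beta\ell}$.

We now switch off the noise using (F2), replace $\alpha_j$ by $a_j$, and replace $a_j$ by $0$ using Lemma 3. Then (F1) and Lemma 2(b) give

$$
\mathbb E\frac1T\int_0^T|Z_k^N-Z_k|\,dt\le\frac2\beta\Big(X_\ell+\frac C\ell\Big)+2ke^{-\beta\ell}+\sqrt{3C_k\beta}+\frac1\ell\int_0^\ell\epsilon_k+o(1).
$$

If $\mathcal D_N\to0$, then $\limsup_NX_\ell=O(1/\ell)$ by (7). Let $N\to\infty$, then $\ell\to\infty$, then $\beta\to0$. Since $k$ is arbitrary, $\mathcal E_N\to0$.

*Step 3: validity implies contraction.* For $0<\varepsilon<1/2$, let $G_\varepsilon(V)=V/(1-i\varepsilon V)$. This is a continuous function of the phase, bounded by $1/\varepsilon$. Itô's formula gives

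$$
d\log(u+i\varepsilon\dot u)=-G_\varepsilon(V)\,dt-i\varepsilon\frac{(\eta+I)dt+\sigma dW}{1-i\varepsilon V}+\frac{\varepsilon^2\sigma^2\,dt}{2(1-i\varepsilon V)^2}. \tag{8}
$$

Also, $\log|u+i\varepsilon\dot u|=\log|U|+O(\log(1/\varepsilon))$.

Take the real part of (8) for the neurons with $|\eta_j|\le\varepsilon^{-2}$. Their contribution to the mean of $|\eta_j|$ is $O(\log(1/\varepsilon))$. The other neurons have total weight $O(\varepsilon^2)+o(1)$. By Lemma 1(a), applied on unit intervals, they contribute $O(\varepsilon)+o(1)$ to the expected growth rate. Therefore

$$
\mathbb E\Lambda_N=\mathbb E\,\frac2T\int_0^T\frac1N\sum_j\operatorname{Re}G_\varepsilon(V_j)\,dt+O\big(\varepsilon\log\tfrac1\varepsilon\big)+o(1).
$$

The same formula holds for $\mathbb E\Lambda$, with the average taken over the infinite population, because the average of $\log|Me|$ over unit vectors $e$ is $\log\|M\|+O(1)$. If $\mathcal E_N\to0$, the two integral terms differ by $o(1)$. Letting $\varepsilon\to0$ gives $\mathcal D_N\to0$. ∎

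## IV. Dynamics under vanishing noise

### A. Validity above the threshold

**Theorem 2.** *Assume (H1), (H2) and*

$$
0<\sigma_N\to0,\qquad \frac{\log(1/\sigma_N)}N\to0,\qquad\frac{\log(1/\sigma_N)}{T_N}\to0. \tag{9}
$$

*Then $\mathcal E_N\to0$, uniformly over initial states and admissible inputs.*

For example, noise of strength $\exp(-N^{0.99})$ suffices for all $T\ge N$.

The difficulty is that a neuron's threshold depends on the future input, which can react to the noise. We will guess the thresholds of all neurons in advance, and show that there are too few possible guesses for feedback to defeat $N$ independent noises.

Fix $K$ and let $S=\{j:|\eta_j|\le K\}$. Given deterministic nonzero vectors $h_j$, define the adapted processes

$$
H_j=(f_j,\dot f_j)=M_{0,t}(\eta_j)h_j,\qquad Q_j=|\det(U_j,H_j)|+\sigma|U_j||H_j| .
$$

The input cancels from the equation for the Wronskian:

$$
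d\det(U_j,H_j)=\sigma u_jf_j\,dW_j. \tag{10}
$$

**Lemma 4.** *There is $C_0=C_0(K,B)\ge1$ with the following property. For each $\ell\ge1$ there are $n_\ell<\infty$ and $\sigma_\ell>0$, independent of $N$, $t$, the $h_j$ and the input, such that for $0<\sigma\le\sigma_\ell$,*

$$
\mathbb E\Big[\prod_{j\in S}\Big(\frac{Q_j(t)}{Q_j(t+\ell)}\Big)^{1/2}\ \Big|\ \mathcal F_t\Big]\le n_\ell\,C_0^N .
$$

*Proof.* Condition on $\mathcal F_t$, take $t$ as the origin of time and of the Brownian motions, and normalize $|U_j(0)|=|H_j(0)|=1$. With $\xi_j=\det(U_j(0),H_j(0))/\sigma$, equation (10) gives

$$
\frac{Q_j(0)}{Q_j(\ell)}=\frac{|\xi_j|+1}{|\xi_j+Y_j|+|U_j(\ell)||H_j(\ell)|},
$$

where

$$
Y_j=\int_0^\ell u_jf_j\,dW_j=(u_jf_jW_j)(\ell)-\int_0^\ell(\dot u_jf_j+u_j\dot f_j)W_j\,dt. \tag{11}
$$

Let $W_j^*=\max_{[0,\ell]}|W_j|$. By Lemma 1(a), $|Y_j|\le\Gamma_j$ and $|U_j(\ell)||H_j(\ell)|\ge1/\Gamma_j$, with $\Gamma_j=\exp[C_\ell(1+W_j^*)]$. The ratio is therefore always at most $2\Gamma_j^2$. Choose $R$, depending on $\ell$, so that $\mathbb E[\sqrt2\,\Gamma_j\mathbf 1_{W_j^*>R}]\le1$.

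Choose $n_\ell$ deterministic inputs whose primitives are $\delta$-dense among the primitives of all inputs on $[0,\ell]$ bounded by $B$. For each chosen input $\tilde I$, let $\tilde u_j,\tilde f_j$ be the noiseless solutions with initial vectors $U_j(0),H_j(0)$. Put $\tilde Y_j=\int_0^\ell\tilde u_j\tilde f_j\,dW_j$. For fixed $\tilde I$, these are independent centered Gaussian variables, and

$$
\operatorname{Var}\tilde Y_j\ge\int_0^1\tilde u_j^2\tilde f_j^2\,dt\ge c_0(K,B)>0 .
$$

The last bound follows from compactness and Lemma 1(b), since nonzero solutions have isolated zeros. A centered Gaussian variable $Y$ satisfies $\mathbb E|\xi+Y|^{-1/2}\le C(|\xi|+\sqrt{\operatorname{Var}Y})^{-1/2}$. Hence

$$
\mathbb E\Big(\frac{|\xi_j|+1}{|\xi_j+\tilde Y_j|}\Big)^{1/2}\le C_0-1
$$

for a constant $C_0$ that does not depend on $\ell$.

Suppose that the primitive of $\tilde I$ is within $\delta$ of that of the realized input, and that $W_j^*\le R$. Lemma 1(b) and (11) then give $|Y_j-\tilde Y_j|\le C_{\ell,R}(\delta+\sigma)$. Choose $\delta$ and $\sigma_\ell$ so that this is at most $e^{-C_\ell(1+R)}$, and hence at most $|U_j(\ell)||H_j(\ell)|$. For every realization, the product in the lemma is now bounded by

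$$
\sum_{\tilde I}\ \prod_{j\in S}\Big[\Big(\frac{|\xi_j|+1}{|\xi_j+\tilde Y_j|}\Big)^{1/2}+\sqrt2\,\Gamma_j\mathbf 1_{W_j^*>R}\Big].
$$

In each term the factors are independent and have mean at most $C_0$. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices to prove $\limsup\mathcal D_N\le0$. Fix $K$ and $\ell$. By (9) we can choose a multiple $L=L_N$ of $\ell$ with

$$
\log(1/\sigma)\ll L\ll\min(N,T).
$$

Divide $[0,T]$ into windows of length $L$ and a remainder. Write a given window as $[0,L]$, put $M=M_{0,L}$, and normalize $|U_j(0)|=1$.

For each $\Pi\in\mathcal P_L$, let $h_j$ be the longer column of the adjugate matrix of $\Pi(\eta_j)$. Discard $\Pi$ if one of these columns vanishes. This gives at most $e^{CL^2}$ deterministic guesses. Iterating Lemma 4, summing over the guesses and using Jensen's inequality, we find

$$
\mathbb E\max_\Pi\sum_{j\in S}\log\frac{Q_j(0)}{Q_j(L)}\le2CL^2+\frac{2L}\ell\big(\log n_\ell+N\log C_0\big).
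$$

For every realization, one of the guesses approximates $M$ as in Lemma 1(c). The adjugate of $M$ is $M^{-1}$, so this guess satisfies $|h_j|\ge\|M(\eta_j)\|/3$ and $|H_j(L)|\le2$. It follows that $Q_j(0)\ge\sigma\|M(\eta_j)\|/3$ and $Q_j(L)\le4|U_j(L)|$. Therefore

$$
\frac1{NL}\,\mathbb E\sum_{j\in S}\log\frac{\|M(\eta_j)\|}{|U_j(L)|}\le\frac{\log(12/\sigma)}L+\frac{2CL}N+\frac{2\log C_0}\ell+o(1). \tag{12}
$$

The first two terms tend to zero by the choice of $L$. Their competition is the origin of the threshold.

It remains to replace $g_N$ by $g$. On $[-K,K]$ we have $\log\|M\|=\log\|\Pi\|_{\rm HS}+O(1)$, where HS denotes the Hilbert–Schmidt norm. This function takes values in an interval of length $O(L)$. Since $\|\Pi\|_{\rm HS}^2$ is a polynomial, each of its superlevel sets consists of $O(L)=o(N)$ intervals. Integrating (H2) over the levels gives

$$
\int_{[-K,K]}\log\|M\|\,d(g-g_N)=o(L), \tag{13}
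$$

uniformly in the input.

Add (12) and (13) over the windows, and use submultiplicativity for $\|M_{0,T}\|$. Bound the remainder and the neurons with $|\eta|>K$ by Lemma 1(a) on unit intervals. We obtain

$$
\limsup_N\mathcal D_N\le\frac{2\log C_0(K,B)}\ell+C'\limsup_N\int_{|\eta|>K}\omega\,d(g+g_N),
$$

with $C'$ independent of $K$. Let $\ell\to\infty$ and then $K\to\infty$. ∎

### B. Failure below the threshold

**Theorem 3.** *Assume (H1), (H2), and that $g$ gives positive mass to $(-B/2,0)$. Suppose $0\le\sigma_N\le e^{-cN}$ for some $c>0$. Then there are deterministic periodic inputs $I_N$, with $0\le I_N\le B$ and period $O(N)$, such that $\liminf\mathcal E_N>0$ for every choice of initial states and every $T_N$ with $T_N/N\to\infty$.*

For a Lorentzian, the assumption holds for every $B>0$. The stimulus is a train of Korteweg–de Vries solitons, which carries a positive fraction of the neurons from rest to their thresholds. The following lemma is proved in Appendix C.

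**Lemma 5.** *Let $\kappa_1<\dots<\kappa_n$ lie in $[\kappa_-,\kappa_+]\subset(0,\infty)$, with gaps at least $c_1/n$. There are a constant $C_1=C_1(\kappa_\pm,c_1)$ and an input $q$ such that*

$$
0\le q\le2\kappa_+^2,\qquad q(t)\le e^{C_1n-2\kappa_-|t|},\qquad \|M_{-b,b}(-\kappa_i^2)\|\le e^{C_1n}
$$

*for all $t$, all $i$ and all $b>0$.*

*Proof of Theorem 3.* Choose $J=[-\kappa_+^2,-\kappa_-^2]\subset(-B/2,0)$ with $g(J)=\gamma>0$. Put $n=\lfloor\beta N\rfloor$, where $\beta>0$ is small.

For large $N$, the interval $J$ contains $n$ excitabilities separated by at least $\gamma/(8C_gn)$. Otherwise a maximal separated set would cover all excitabilities in $J$ by $n$ intervals of total $g$-mass at most $\gamma/4$, contradicting (H2). Call these $n$ neurons *tuned*, and apply Lemma 5 to them. Note that $C_1$ does not depend on $\beta$.

Set $b=2C_1n/\kappa_-$, and let $I_N$ be the periodic extension of $q|_{[-b,b)}$. Decrease $\beta$ so that the factor $e^{C(2b+1)}$ in Lemma 1(b) is at most $e^{cN/2}$ for large $N$.

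The noisy and noiseless matrices of a tuned neuron over one period then differ by at most $1$, unless its Brownian motion moves by more than $e^{cN/2}$ in that period. This event has superexponentially small probability, and its contribution is negligible by Lemma 1(a). Whatever its initial state, a tuned neuron therefore has expected growth rate at most $C_1n/(2b)+o(1)=\kappa_-/4+o(1)$.

On the half of each period where $|t|\ge b/2$, the input is at most $e^{-C_1n}$. On each block of fixed length $\ell$ there, a tuned neuron has $\log\|M\|\ge\kappa_-\ell-o(1)$. On the other blocks, $\log\|M\|\ge0$. By (F2), its expected deficit per unit time is at least $\kappa_-/4-o(1)$.

All other deficits are nonnegative, so $X_\ell\ge\beta\kappa_-/4-o(1)$ for every $\ell$. Equation (7) gives $\liminf\mathcal D_N\ge\beta\kappa_-/4$. Theorem 1, whose proof applies equally along subsequences, excludes any subsequence on which $\mathcal E_N\to0$. ∎

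## V. Excitatory–inhibitory networks under heterogeneous forcing

We return to the network of Ref. [5], now with noise. Each population $a\in\{e,i\}$ has $N$ neurons of the form (1), and $\lfloor pN\rfloor$ inhibitory neurons are forced, where $0<p<1$. There are thus three groups: excitatory ($e$), forced inhibitory ($f$) and unforced inhibitory ($u$). Each group satisfies (H2) for the Lorentzian of its population.

Population $a$ receives $J^{ae}s^e-J^{ai}s^i$, and the forced group also receives $A\cos\Omega t$. The synapses obey

$$
\tau^a\dot s^a=-s^a+w^a,\qquad \tau^a\,dw^a=-w^a\,dt+d\nu^a, \tag{14}
$$

where $\nu^a$ is the cumulative number of spikes per neuron. The initial voltages are arbitrary. The initial synaptic variables are bounded independently of $N$.

The reduced system consists of (4) for each group, together with (14) with $\dot\nu^e=r^e$ and $\dot\nu^i=pr^f+(1-p)r^u$. Let $\Psi$ be its flow in the variables

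$$
y=(z^e,z^f,z^u,s^e,w^e,s^i,w^i,\Omega t\bmod2\pi),
$$

with each $|z|<1$. Define $y_N$ in the same way, using the empirical order parameters $Z_1^N$ of the groups.

**Theorem 4.** *Fix any couplings, mean excitabilities and forcing parameters, and any $\Delta^a,\tau^a>0$. Assume (9), and let $t$ be uniform in $[0,T_N]$ and independent of the network. Then:*

*(i) For every $\ell>0$, $\Psi_\ell(y_N(t))$ is defined with probability tending to one, and $y_N(t+\ell)-\Psi_\ell(y_N(t))\to0$ in probability.*

*(ii) The laws of $y_N(t)$ are tight, and each accumulation point is a compactly supported invariant measure of the reduced system.*

*Proof.* Use windows of length $L$, with $\log(1/\sigma)\ll L\ll\min(N,T)$. By Appendix D there is $B$ such that, on each window, all inputs and synaptic variables are bounded by $B$ with probability $1-O(L/N)$. On this event the neurons coincide with neurons driven, from the start of the window, by the inputs clipped to $[-B,B]$. Theorem 2 applies to the latter, uniformly over windows.

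Let $\hat y$ be obtained from $y_N$ by replacing each order parameter by the solution of (4) driven by the clipped input and started from $z=0$ at the beginning of the window. Then $y_N(t+h)-\hat y(t+h)\to0$ in probability for each fixed $h\ge0$. By Lemma 2(a), with probability tending to one, $\hat y$ stays in a fixed compact subset of the reduced phase space throughout the window.

Next we identify the spike counts. For a single neuron with spike count $\nu$, the continuous argument of $u+i\varepsilon\dot u$ is $-\arctan(\varepsilon V)-\pi\nu$, up to a constant. The imaginary part of (8) gives

$$
\pi\,[\nu]_t^{t+h}=\int_t^{t+h}\operatorname{Im}G_\varepsilon(V)\,dt'-[\arctan\varepsilon V]_t^{t+h}+O\big(\varepsilon(|\eta|+B)h\big),
$$

up to terms whose mean absolute value vanishes with $\sigma$. Average over a group, treating $|\eta|>\varepsilon^{-2}$ as in Section III C.

Under the predicted Lorentzian voltage distribution, $G_\varepsilon$ has mean $m/(1-i\varepsilon m)=v+i\pi r+O(\varepsilon)$. The function $|\arctan\varepsilon V|$ is continuous in the phase, and its predicted mean tends to zero uniformly as $\varepsilon\to0$. Letting $N\to\infty$ and then $\varepsilon\to0$, we find that the mean spike count of the group on $[t,t+h]$ differs from $\int_t^{t+h}r\,dt'$ by $o(1)$ in probability. Counts are monotone and $r$ is bounded, so the convergence is uniform in $h\le\ell$.

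Subtract the resulting count error of population $a$, divided by $\tau^a$, from $w^a$. After this correction, $\hat y$ solves the reduced equations on $[t,t+\ell]$ with a uniformly vanishing defect. Gronwall's inequality proves (i).

The same argument shows that, with probability tending to one, $y_N(t)$ lies in a compact set on which $\Psi_\ell$ is defined and continuous. The laws of $y_N(t)$ and $y_N(t+\ell)$ differ by at most $\ell/T$ in total variation. Together with (i), this proves (ii). ∎

Since $T_N$ may be arbitrarily large, the long-time limit can be taken before the thermodynamic limit. If the reduced system has only one compactly supported invariant probability measure, the statistics of the finite networks converge to it.

The amplitude–fraction relation of Ref. [5] passes to these limits. The mismatch $\delta=m^f-m^u$ obeys $\dot\delta=(m^f+m^u)\delta+A\cos\Omega t$. Thus $\tilde\delta=|\delta|/\sqrt{r^fr^u}$ satisfies

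$$
\frac{d\tilde\delta}{dt}\le-\frac{\Delta^i}{2\pi}\Big(\frac1{r^f}+\frac1{r^u}\Big)\tilde\delta+\frac{|A|}{\sqrt{r^fr^u}} .
$$

The support of a limit measure consists of complete orbits in a compact set, which can be chosen uniformly for $|A|\le1$. Hence $|\delta|\le C|A|$ there. By the identity of Ref. [5], $pm^f+(1-p)m^u$ satisfies the uniformly forced equation with amplitude $pA$, up to the term $p(1-p)\delta^2=O(p(1-p)A^2)$.

## VI. Discussion and conclusions

The contraction produced by heterogeneity decides whether a finite population follows its mean field. Comparing it with the mean single-neuron exponent gives a test that is asymptotically necessary and sufficient, with or without noise. Any vanishing noise larger than every $e^{-cN}$ guarantees that the test is passed for all bounded causal inputs, and exponentially small noise does not.

The results have definite limits. They control time averages, so they allow rare macroscopic fluctuations, and we give no convergence rate. Theorem 4 does not identify the selected invariant measure. In a bistable regime the network might eventually prefer quiescence to chaos, and we do not prove convergence of its largest Lyapunov exponent. Finally, the stimulus in Theorem 3 depends on $N$ and on the excitabilities. Whether a typical noiseless network under fixed sinusoidal forcing obeys the reduced equations in the long run is not decided here. For bounded inputs, Theorem 1 reduces that question to the value of one number, the mean conditional exponent.

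## Appendix A: Transfer matrix estimates

Put $y=\dot u+Pu$. The perturbed equation becomes the ordinary system

$$
\dot u=y-Pu,\qquad\dot y=-(\eta+I+P^2)u+Py .
$$

No Itô correction appears, since $u$ is continuously differentiable. In the variables $((\omega+D)u,y)$, the coefficient matrix has trace zero and norm at most $2(\omega+D)$. The changes of variables cost at most a factor $(\omega+D)^2$. This proves the norm bound in Lemma 1(a).

For real $\eta$, the same vector turns at speed at most $2(\omega+D)$, and it turns by $\pi$ between consecutive zeros of $u$. This gives the spike bound. Part (b) follows from Gronwall's inequality, since the coefficients change by $O(D)$.

For (c), $M$ is entire in $\eta$ and bounded by $e^{CL}$ on $|\eta|\le2K$. Its $n$th Taylor coefficient in the variable $\eta/K$ is real and has norm at most $2^{-n}e^{CL}$. Truncate the series at degree $C'L$, and round the entries to multiples of $e^{-C'L}$. For large $C'$, the error on $[-K,K]$ is at most $e^{-CL}/4$. There are $O(L)$ entries, each with $e^{O(L)}$ possible values. ∎

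## Appendix B: Complex excitabilities

For a noiseless solution, $Y=\operatorname{Im}(u\,\overline{\dot u})=|u|^2\operatorname{Im}V$ satisfies $\dot Y=|u|^2\operatorname{Im}\eta$. Thus $\Phi^\eta$ maps the disc into itself when $\operatorname{Im}\eta\ge0$. When $\operatorname{Im}\eta>0$, it maps the closed disc into the open disc at every positive elapsed time.

Bounded inputs on a unit interval form a compact set under uniform convergence of their primitives. By Lemma 1(b), for fixed $\zeta$ there is $\rho<1$ bounding all unit-time images of the closed disc, as well as the orbit of $0$ up to time one. By the Schwarz–Pick lemma, each unit-time map contracts hyperbolic distances by the factor $\rho$. This proves Lemma 2(a).

Let $g_\zeta$ be the Lorentzian with pole $\zeta$. Averaging a bounded holomorphic function of $\eta$ against $g_\zeta$ evaluates it at $\zeta$, so (a) implies (b) for $g_\zeta$. Finite mixtures of Lorentzians are $L^1$-dense among probability densities, and the integrands are bounded by one. This proves (b) in general.

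For (c), take $(u,\dot u)(t_0)=(1,-i)$ and put $a(\eta)=(u+i\dot u)(t)/2$. Then $4|a|^2=|u|^2+|\dot u|^2+2Y\ge4Y$, so $|a|\ge1$ in the closed upper half-plane. For real $\eta$,

$$
|a|=\tfrac12\big(\|M_{t_0,t}\|+\|M_{t_0,t}\|^{-1}\big).
$$

The nonnegative harmonic function $\log|a|$ is $O(|\eta|^{1/2})$ at infinity, by Lemma 1(a). It is therefore the Poisson integral of its boundary values.

At $\eta=\zeta$ we have $a=u(1-iV)/2$ and $\log|u(t)|=-\int_{t_0}^t\operatorname{Re}V$. By (a), $V$ stays in a compact subset of the upper half-plane and approaches exponentially the solution $m$ started at time zero. This proves (6). The main term in (6) is additive over intervals, so the nonnegative function in (c) has $g_i$-average $O(n)$. Finally, $g\le\pi C_g\,g_i$ by (H1). ∎

## Appendix C: The soliton stimulus

For $S\subset\{1,\dots,n\}$, put $\kappa_S=\sum_{i\in S}\kappa_i$ and define

$$
a_S=\prod_{\substack{i<j\\ i,j\in S}}\Big(\frac{\kappa_i-\kappa_j}{\kappa_i+\kappa_j}\Big)^2,\qquad\Theta(t)=\sum_Sa_Se^{2\kappa_St},\qquad q=2(\log\Theta)'' .
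$$

We use two classical facts. The operator $-d^2/dt^2-q$ is reflectionless, and its eigenvalues are exactly $-\kappa_1^2,\dots,-\kappa_n^2$ [22,23]. Such a potential satisfies $0\le q\le2\kappa_n^2$ [24].

The function $q/8$ is the variance of $\kappa_S$ under the probability weights $a_Se^{2\kappa_St}/\Theta$. For $t\le0$, the nonempty sets have total probability at most $2^ne^{2\kappa_-t}$, because $a_S\le1=a_\emptyset$. For $t\ge0$, the separation assumption gives

$$
\prod_{j\ne i}\Big|\frac{\kappa_i+\kappa_j}{\kappa_i-\kappa_j}\Big|\le\frac{(2\kappa_+n/c_1)^{n-1}}{(i-1)!\,(n-i)!}\le e^{Cn}.
$$

Removing an index from $S$ therefore multiplies its weight by at most $e^{2Cn-2\kappa_-t}$. The proper subsets thus have total probability at most $2^ne^{2Cn-2\kappa_-t}$. Since $\kappa_S\le n\kappa_+$, the stated decay of $q$ follows.

Choose $t_*=O(n)$ with $\int_{|t|\ge t_*}q\le\kappa_-/2$. Fix $\kappa=\kappa_i$, and let $\psi$ be its eigenfunction. On $t\ge t_*$, $\psi$ is a multiple of $e^{-\kappa t}y(t)$, where

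$$
y(t)=1-\int_t^\infty\frac{1-e^{-2\kappa(t'-t)}}{2\kappa}\,q(t')\,y(t')\,dt' .
$$

The integral operator has norm at most $1/4$, so $|y-1|\le1/3$ and $\dot y$ is bounded. The same argument applies on $t\le-t_*$. Normalize $U=(\psi,\dot\psi)$ by $|U(0)|=1$. Using Lemma 1(a) on $[-t_*,t_*]$, we get $|U(t)|\le e^{Cn-\kappa|t|}$ for all $t$.

Let $H$ be a second solution, with $|H(0)|=1$ and $\det(U,H)=1$. Gronwall's inequality in the variables $(\kappa u,\dot u)$, together with $\int q=O(n)$, gives $|H(t)|\le e^{Cn+\kappa|t|}$. In this basis,

$$
\|M_{-b,b}\|\le|U(b)||H(-b)|+|H(b)||U(-b)|\le2e^{2Cn}.
$$

This proves Lemma 5. ∎

## Appendix D: A bound on the synaptic variables

Let $S_k$ be one plus the supremum of $\sum_a(|s^a|+|w^a|)$ on $[k,k+1]$. Let $D_k$ be the network average of $\max_{[k,k+1]}|W_j-W_j(k)|$.

On this interval the inputs are bounded by $CS_k$. By Lemma 1(a) and (H2), the number of spikes per neuron is at most $C(S_k^{1/2}+D_k)$. The synaptic kernels decay exponentially, so

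$$
S_k\le C+C\sum_{l\le k}e^{-c(k-l)}\big(S_l^{1/2}+D_l\big).
$$

Use $S^{1/2}\le\varepsilon S+1/\varepsilon$, convolve with the sequence $e^{-ck/2}$, and absorb the term proportional to $\varepsilon$. This gives

$$
S_k\le C+C\sum_{l\le k}e^{-c(k-l)/2}D_l .
$$

The same estimate applies to the process stopped after any finite number of spikes. It therefore rules out an accumulation of spikes, and the network is defined for all time.

The right side has bounded mean and variance $O(1/N)$, uniformly in $k$. By Chebyshev's inequality, $S_k$ exceeds a fixed constant with probability $O(1/N)$. A union bound over a window gives the estimate used in Section V. ∎
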